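# Projection and rescaling by Jordan multiplication: a cube-root algorithm and deterministic lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $L$ be a subspace of a Euclidean Jordan algebra of dimension $n$ and rank $r$, and let $\Omega$ be the interior of the cone of squares. Zhang, Roos and Bai proposed to search for a point of $L\cap\Omega$ by projecting onto subspaces rescaled by the Jordan multiplication $x\mapsto v\circ x$. This map need not preserve the cone, and we show that their rescaling step can destroy feasibility. We then ask what such projections can achieve. We give a deterministic algorithm that finds a point of $L\cap\Omega$ or correctly reports that no point of $L$ has all its eigenvalues in $[\epsilon,1]$. It uses $O(\log(1/\epsilon))$ rescalings and $\tilde O(\min\{(n/\epsilon)^{1/3},(r/\epsilon)^{1/2}\})$ projections, and its remaining work is polynomial in $n$ and $1/\epsilon$. Among deterministic algorithms that access $L$ only through such projections, with any number of rescalings, this count is optimal up to logarithmic factors on the orthant for $n^{-1/2}\le\epsilon\le1/6$, and on products of $2\times2$ semidefinite cones for $n^{-2}\le\epsilon\le1/6$. On the orthant the projections are weighted least-squares solves, and the result improves the count $\tilde O(n^{1/3}\epsilon^{-2/3})$ known from $\ell_\infty$ regression.

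**Keywords** Projection and rescaling · Symmetric cones · Jordan multiplication · Oracle complexity

**Mathematics Subject Classification** 90C25 · 90C60 · 90C05 · 68Q17

## 1 Introduction

The subject of this paper is the problem

$$\text{find } x\in L\cap\Omega, \tag{1}$$

where $V$ is a Euclidean Jordan algebra with identity $e$, dimension $n$ and rank $r$, the set $\Omega$ is the interior of its cone of squares, and $L\subseteq V$ is a linear subspace. The choice $V=\mathbb R^n$ gives linear feasibility, and the space $V=\mathbb S^r$ of symmetric matrices gives semidefinite feasibility. We call $x\in L$ *$\epsilon$-feasible* if $\epsilon e\preceq x\preceq e$. An algorithm *solves (1) to accuracy $\epsilon$* if it returns a point of $L\cap\Omega$ or correctly reports that no $\epsilon$-feasible point exists. The notation $\tilde O$ hides powers of $\log(n/\epsilon)$.

Without rescaling, the smooth perceptron method needs $O(\sqrt r/\epsilon)$ projections onto $L$ [4, 7]. Chubanov [2] combined projections with rescalings and obtained a polynomial method for linear feasibility, which Roos [3] refined. The extensions to symmetric cones in [4, 5, 6] rescale by automorphisms of $\Omega$. So do interior-point methods [8], which need $O(\sqrt r\log(r/\epsilon))$ rescaled projections.

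On the orthant, (1) is also an $\ell_\infty$ regression problem. A line of work that began with electrical flows [9, 10, 11] solves it with $\tilde O(n^{1/3}\epsilon^{-2/3})$ rescaled projections. The results of Karmarkar, O'Carroll and Sidford on matrix games [12, 13] give the same count without rescaling.

Zhang, Roos and Bai [1] use a simpler rescaling, the multiplication operator $L_vx=v\circ x$. On the orthant these operators are exactly the positive diagonal scalings. In other algebras they are generally not automorphisms, and this matters. Let $L\subset\mathbb S^2$ be spanned by the matrix $X$ below, and let $u=\mathrm{diag}(1,2)$:

$$X=\begin{pmatrix}17&4\\4&1\end{pmatrix},\qquad u\circ X=\begin{pmatrix}17&6\\6&2\end{pmatrix}.$$

The positive definite matrix $X+\mathrm{diag}(-1,17)$ has projection $\mathrm{diag}(-1,17)$ on $L^\perp$. It passes the cutting test of [1], and in the Jordan frame of this projection the prescribed rescaling is $L_u$. But $\det X=1$ and $\det(u\circ X)=-2$. A feasible problem has become infeasible, so Proposition 4 of [1] does not hold as stated.

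The question behind that proposal remains. Call an orthogonal projection onto $L_v(L)$, for some $v\in\Omega$, a *Jordan projection*. How many Jordan projections does (1) require?

In this paper we show that $\tilde O(\min\{(n/\epsilon)^{1/3},(r/\epsilon)^{1/2}\})$ of them suffice on every symmetric cone, with only $O(\log(1/\epsilon))$ different elements $v$ (Theorem 1). The bound counts projections; the other work is polynomial in $n$ and $1/\epsilon$. For $\epsilon\le1/6$ we prove the following lower bounds for deterministic algorithms that access $L$ only through Jordan projections (Theorem 2).

| Algebra | Lower bound, up to a constant | Matches Theorem 1, up to logarithms, when |
|---|---|---|
| $\mathbb R^n$ | $\min\{(n/\epsilon)^{1/3},\sqrt n\}/\log n$ | $\epsilon\ge n^{-1/2}$ |
| $\mathbb S^2\times\dots\times\mathbb S^2$ | $\min\{(n/\epsilon)^{1/3},n\}/\log n$ | $\epsilon\ge n^{-2}$ |
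| $\mathbb S^r$ | $\min\{\epsilon^{-1/2},n\}$ | $\epsilon$ is of order $n^{-2}$ |

The main procedure rests on one inequality. If $0\preceq x\preceq e$, then $\|v\circ x\|^2\le\langle v^2,x\rangle$. A linear bound on the unknown solution therefore controls its *squared* rescaled norm, and this is what replaces $\epsilon^{-2/3}$ by $\epsilon^{-1/3}$. As in [18], each rescaling acts on many directions at once.

The basic procedure takes two ideas from [12, 13]: it remembers earlier matrix-vector products, and it charges changes of curvature to the movement of the exponential weights. We combine them with minimization over the span of past gradients [15] and extend them to Jordan algebras. The lower bounds use a resisting oracle [15]. Kornowski and Shamir [14] proved a related bound for products with one fixed matrix; here the algorithm may change the inner product at every query.

## 2 Preliminaries

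We use standard facts from [16]. Write $V=V_1\times\dots\times V_l$ with $V_i$ simple, of dimension $n_i$ and rank $r_i$. Put

$$\tau(x)=\sum_i\omega_i\,\mathrm{trace}(x_i),\qquad \langle x,y\rangle=\tau(x\circ y),\qquad \|x\|^2=\langle x,x\rangle,\qquad N=\tau(e).$$

We allow two choices of weights.

- The *rank weights* are $\omega_i=1$. Then $N=r$.
- The *dimension weights* are $\omega_i=n_i/r_i$. Then $N=n$, and $\tau(x)$ is the trace of the operator $L_x$ [16, Proposition III.4.2].

In both cases the inner product is associative, the cone is self-dual, and every eigenvalue of $x$ is at most $\|x\|$ in absolute value. Scalar functions are applied to elements of $V$ through the spectral decomposition.

The quadratic representation $Q_v=2L_v^2-L_{v^2}$ is self-adjoint and maps $\overline\Omega$ into itself. For $v,a\in\Omega$ we have $Q_v\Omega=\Omega$, $Q_v^{-1}=Q_{v^{-1}}$ and $(Q_va)^{-1}=Q_{v^{-1}}a^{-1}$. Inversion is convex on $\Omega$: for a convex combination,

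$$\Big(\sum_j\alpha_ja_j\Big)^{-1}\preceq\sum_j\alpha_ja_j^{-1}. \tag{2}$$

To see this, let $c$ be the left side and average the inequalities $a_j^{-1}-2c+Q_ca_j=Q_{a_j^{-1}-c}\,a_j\succeq0$.

For $v\in\Omega$ define

$$(y,y')_v=\langle v\circ y,v\circ y'\rangle,\qquad |y|_v=\|v\circ y\|.$$

Since $L_v$ is invertible, a Jordan projection is equivalent to a projection onto $L$ that is orthogonal for $(\cdot,\cdot)_v$. The weights do not change the available projections, because $\sqrt{\omega_i}$ can be absorbed into the $i$th block of $v$.

**Lemma 1** *Let $v\in\Omega$ and $y\in V$. Then $\frac12\langle v^2,y^2\rangle\le|y|_v^2\le\langle v^2,y^2\rangle$. If $v\preceq e$, then $\|Q_vy\|\le|y|_v$.*

*Proof* On the Peirce space of $v$ belonging to eigenvalues $a,b>0$, the operators $L_v$, $L_{v^2}$ and $Q_v$ act as the scalars $\frac{a+b}2$, $\frac{a^2+b^2}2$ and $ab$. Also $\langle v^2,y^2\rangle=\langle y,L_{v^2}y\rangle$. Now use $\frac{a^2+b^2}4\le(\frac{a+b}2)^2\le\frac{a^2+b^2}2$, and $ab\le\frac{a+b}2$ for $a,b\le1$. ∎

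Fix $0<\epsilon\le\frac12$ and set

$$K=\lceil\log_2(1/\epsilon)\rceil,\qquad E=22N,\qquad \theta=\lceil2K\ln E\rceil,\qquad \gamma=\tfrac1{12}\sqrt{\epsilon N}.$$

Our potential function is

$$\Psi(z)=\tau(\psi(z)),\qquad \psi(t)=\tfrac12\max\{3-t,0\}^2+\exp(-\theta t).$$

We have $\Psi(0)=5.5N$, and the exponential term gives

$$\Psi(z)\le E\ \Longrightarrow\ z\succeq-\tfrac1{2K}e. \tag{3}$$

Let $h(t)=\exp(-\theta t/2)$ and $D(a,b)=\Psi(a)-\Psi(b)-\langle\psi'(b),a-b\rangle$.

**Lemma 2** *Let $a,b\in V$ and $d=a-b$. Then $D(a,b)\ge\|h(a)-h(b)\|^2$. If $\|d\|\le\frac1{2\theta}$, then*

$$D(a,b)\le\tfrac12\|d\|^2+2\theta^2\langle h(b)^2,d^2\rangle.$$

*Proof* Let $a=\sum a_ic_i$ and $b=\sum b_jc'_j$ be spectral decompositions. For scalar functions $F,G$,

$$\langle F(a),G(b)\rangle=\sum_{i,j}\langle c_i,c'_j\rangle F(a_i)G(b_j),\qquad \langle c_i,c_j'\rangle\ge0.$$

Hence scalar inequalities between sums of products $F(s)G(t)$ carry over to $V$.

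Write $D=D_1+D_2$ according to the two terms of $\psi$. For scalars, $0\le D_1(s,t)\le\frac12(s-t)^2$ and

$$(h(s)-h(t))^2\le D_2(s,t)\le\tfrac12\theta^2\big(h(s)^2+h(t)^2\big)(s-t)^2.$$

The left inequality reduces to $\exp(u)\ge1+u$, and the right one follows from Taylor's formula. By associativity of the inner product, these become $0\le D_1\le\frac12\|d\|^2$ and

$$\|h(a)-h(b)\|^2\le D_2\le\tfrac12\theta^2\langle h(a)^2+h(b)^2,d^2\rangle.$$

This proves the first claim. Next, $h(a)^2\preceq2h(b)^2+2(h(a)-h(b))^2$ and $d^2\preceq\|d\|^2e$, so

$$D_2\le\tfrac32\theta^2\langle h(b)^2,d^2\rangle+\theta^2\|d\|^2D_2.$$

The second claim follows because $\theta^2\|d\|^2\le\frac14$. ∎

Thus $\Psi$ is convex with gradient $\psi'(z)$. Since $\psi'\le0$, it is also monotone: $a\succeq b$ implies $\Psi(a)\le\Psi(b)$.

## 3 Basic Procedure

The basic procedure receives $v\in\Omega$ with $v\preceq e$, and $b\in V$ with $\Psi(b)\le E$. In this section we write $A=Q_v$ and drop the subscript from $(\cdot,\cdot)_v$ and $|\cdot|_v$. Put

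$$R=\frac{2E}\gamma,\qquad \rho=\frac\gamma R,\qquad \zeta=\frac1{2\theta nR},$$

and note that $\rho\le1$ and $\zeta\le\gamma$. The procedure decreases

$$f(y)=\Psi(b+Ay)+\tfrac\rho2|y|^2,\qquad y\in L,$$

starting from $y=0$. All iterates will therefore satisfy $0\le f(y)\le E$ and $|y|\le R$.

### 3.1 Fast and Slow Iterations

The gradient $g(y)\in L$ is defined by

$$(g(y),y')=\langle\psi'(b+Ay),Ay'\rangle+\rho\,(y,y')\qquad\text{for all }y'\in L. \tag{4}$$

Computing it takes one Jordan projection. If an orthonormal basis of a subspace $S\subseteq L$ is stored, then (4) gives the component $P_Sg(y)$ in $S$ without any access to $L$. Borrowing the names used in [1, 2, 3], we call an iteration *slow* if it uses a projection and *fast* otherwise.

Let $q\in L$ satisfy $|q|=1$ and $\sigma=(g(y),q)>0$. Put

$$\kappa=\langle h(b+Ay)^2,(Aq)^2\rangle,\qquad \Lambda=1+2\theta^2\kappa.$$

A *step along $q$* replaces $y$ by $y-\beta q$, where $\beta=\min\{\frac1{2\theta},\frac\sigma{2\Lambda}\}$. Lemma 1 gives $\|Aq\|\le1$, so Lemma 2 gives $f(y-\beta q)\le f(y)-\beta\sigma+\beta^2\Lambda$. The step therefore decreases $f$ by at least

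$$\min\Big\{\frac\sigma{4\theta},\ \frac{\sigma^2}{4\Lambda}\Big\}. \tag{5}$$

Since $(Aq)^2\preceq e$, we always have $\kappa\le E$.

**Algorithm 1** $\ \bar y=\mathrm{Basic}(v,b)$

Initialize $y=0$ and $S=\{0\}$. For $t=0,1,2,\dots$:

1. *(Fast iterations.)* While $|P_Sg(y)|>\zeta$, take a step along $P_Sg(y)/|P_Sg(y)|$.
2. *(Slow iteration.)* Set $y_t=y$ and compute $d_t=g(y_t)-P_Sg(y_t)$.
3. If $d_t=0$, return $\bar y=y_t$.
4. If $\sum_{j\le t}|d_j|^{-2}\ge\gamma^{-2}$, return the convex combination $\bar y=\sum_{j\le t}\alpha_jy_j$ with $\alpha_j$ proportional to $|d_j|^{-2}$.
5. Set $q_t=d_t/|d_t|$, add $q_t$ to the basis of $S$, and take a step along $q_t$.

By (5), the number of fast iterations is polynomial in $n$ and $1/\epsilon$. The $q_t$ are orthonormal, so line 5 is reached at most $n$ times. Write $z_t=b+Ay_t$, so that $\Psi(z_t)\le E$. For a return in line 3, put $\alpha_t=1$ and let the other weights be zero.

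**Proposition 1** *For every $y\in L$, the output satisfies*

$$\Big|\sum_j\alpha_j\langle\psi'(z_j),Ay\rangle\Big|\le3\gamma|y|, \tag{6}$$

$$\Psi(b+A\bar y)\le\Psi(b+Ay)+3\gamma|y|+\frac1{2\theta n}. \tag{7}$$

*Proof* The $d_j$ are mutually orthogonal, so both stopping rules give $|\sum\alpha_jd_j|\le\gamma$. Moreover $|g(y_j)-d_j|\le\zeta\le\gamma$ and $\rho|\bar y|\le\gamma$. Averaging (4) proves (6).

By convexity,

$$\Psi(z_j)\le\Psi(b+Ay)+\langle\psi'(z_j),Ay_j\rangle-\langle\psi'(z_j),Ay\rangle.$$

The point $y_j$ lies in the subspace stored at iteration $j$, so $\langle\psi'(z_j),Ay_j\rangle\le(g(y_j),y_j)\le\zeta R$. Averaging, and using (6) and convexity again, proves (7). ∎

### 3.2 The Number of Slow Iterations

Let $T\le n$ be the number of times line 5 is reached. The procedure then uses $T+1$ projections. For $t<T$ put $h_t=h(z_t)$ and $\kappa_t=\langle h_t^2,(Aq_t)^2\rangle$.

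We know that each $\kappa_t$ is at most $E$. The next lemma shows that their *sum* is not much larger, although they are measured at different points.

**Lemma 3** *With the dimension weights and $J=\lfloor\log_2n\rfloor+1$,*

$$\sum_{t<T}\kappa_t\le2(J+1)^2E.$$

*Proof* The $q_t$ are orthonormal and $\|Ay\|\le|y|$. Hence the operator $\sum_t(Aq_t)\otimes(Aq_t)$ is at most the identity. For every $a\in V$ the operator $L_{a^2}$ is positive semidefinite, so

$$\sum_t\langle a^2,(Aq_t)^2\rangle=\sum_t\langle Aq_t,L_{a^2}Aq_t\rangle\le\operatorname{Tr}L_{a^2}=\|a\|^2. \tag{8}$$

For $i<j$, both $y_i$ and $y_j$ lie in the subspace stored at iteration $j$. Lemma 2 gives

$$\|h_i-h_j\|^2\le D(z_i,z_j)\le f(y_i)-f(y_j)-(g(y_j),y_i-y_j)\le f(y_i)-f(y_j)+2\zeta R. \tag{9}$$

Let $t(k)=2^k\lfloor t/2^k\rfloor$ and $a_{t,k}=h_{t(k)}-h_{t(k+1)}$. Then $h_t=h_0+\sum_{k=0}^{J-1}a_{t,k}$, and

$$h_t^2\preceq(J+1)\Big(h_0^2+\sum_{k=0}^{J-1}a_{t,k}^2\Big),$$

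because the difference of the two sides is a sum of squares.

For fixed $k$, the nonzero $a_{t,k}$ are increments of $h$ over disjoint intervals $[2i\cdot2^k,(2i+1)2^k]$. By (9), the squared norms of these increments, each counted once, add up to at most $E+2\zeta Rn\le2E$. Also $\|h_0\|^2\le E$. Applying (8) to $h_0$ and to each increment yields $\sum_t\kappa_t\le(J+1)(E+2JE)$. ∎

**Proposition 2** *Algorithm 1 uses $O\big((\theta^2J^2n/\epsilon)^{1/3}\big)$ Jordan projections with the dimension weights, and $O(\theta\sqrt{r/\epsilon})$ with the rank weights.*

*Proof* Assume $T\ge1$, and let $\bar\kappa\ge1$ be an upper bound on the mean of the $\kappa_t$. Let $\Delta_t$ be the decrease of $f$ in the step along $q_t$. We have

$$\sum_{t<T}|d_t|^{-2}<\gamma^{-2},\qquad \sum_{t<T}\kappa_t\le T\bar\kappa,\qquad \sum_{t<T}\Delta_t\le E.$$

By Markov's inequality, some $t$ satisfies all three conditions

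$$|d_t|^2\ge\gamma^2T/4,\qquad \kappa_t\le4\bar\kappa,\qquad \Delta_t\le4E/T.$$

In that step $\sigma=|d_t|$ and $\Lambda\le9\theta^2\bar\kappa$. So (5) implies

$$T^{3/2}\le32\,\theta E/\gamma\qquad\text{or}\qquad T^2\le576\,\theta^2\bar\kappa E/\gamma^2.$$

The first alternative gives $T^3=O(\theta^2N/\epsilon)$, which is within both claimed bounds. The second gives $T^2=O(\theta^2\bar\kappa/\epsilon)$. With the rank weights take $\bar\kappa=E$. With the dimension weights take $\bar\kappa=2(J+1)^2E/T$, which is at least 1 because $T\le n$. ∎

## 4 Main Procedure

The example in Section 1 shows that $L$ must not be replaced by $L_v(L)$. We use the rescaling only to choose the inner product in which we project. Positivity is tested through $Q_v$, which requires no access to $L$.

The main procedure has two phases. The first finds a rescaling in which every $\epsilon$-feasible point is short. The second keeps that rescaling and gradually removes a shift by $2e$.

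**Algorithm 2** Main procedure

1. Set $x=0$.
2. Repeat $K$ times: set $v=(2e+x)^{-1/2}$ and $x\leftarrow x+\mathrm{Basic}(v,0)$.
3. Set $v=(2e+x)^{-1/2}$ and $b=0$.
4. Repeat $2\theta$ times:
   - set $y=\mathrm{Basic}(v,\,b-v^2/\theta)$;
   - set $x\leftarrow x+y$ and $b\leftarrow b-v^2/\theta+Q_vy$;
   - if $\Psi(b)>7N$, stop and report that no $\epsilon$-feasible point exists.
5. Return $x$.

Let $s_k=2e+x$ after $k$ rounds of line 2.

**Lemma 4** *For $0\le k\le K$ we have $s_k\succeq e$, and every $\epsilon$-feasible point $x^*$ satisfies $\langle s_k^{-1},x^*\rangle\le2^{-k}N$.*

*Proof* We prove the second claim by induction, together with $s_k\succeq2(1-\frac1{2K})^ke$, which implies the first. Both hold for $k=0$.

Let $k<K$, $v=s_k^{-1/2}\preceq e$ and $A=Q_v$. Let $\bar z=A\bar y=\sum\alpha_jz_j$ come from the next call of the basic procedure. Then

$$s_{k+1}=A^{-1}(e+\bar z),\qquad s_{k+1}^{-1}=A(e+\bar z)^{-1}.$$

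By (3), $z_j\succeq-\frac1{2K}e$. Hence $s_{k+1}\succeq(1-\frac1{2K})s_k$.

For $t\ge-\frac12$ we have $\frac1{1+t}-\frac14=\frac{3-t}{4(1+t)}\le-\psi'(t)$. With (2) this gives

$$(e+\bar z)^{-1}\preceq\tfrac14e-\sum_j\alpha_j\psi'(z_j).$$

Put $\mu=2^{-k}N$, so that $\mu\ge\epsilon N$. Since $0\preceq x^*\preceq e$, Lemma 1 gives

$$|x^*|_v^2\le\langle s_k^{-1},(x^*)^2\rangle\le\langle s_k^{-1},x^*\rangle\le\mu. \tag{10}$$

Take the inner product of the bound on $(e+\bar z)^{-1}$ with $Ax^*\succeq0$. By (6) and (10),

$$\langle s_{k+1}^{-1},x^*\rangle\le\tfrac14\mu+3\gamma\sqrt\mu=\tfrac14\mu+\tfrac14\sqrt{\epsilon N\mu}\le\tfrac12\mu.\qquad∎$$

**Proposition 3** *Algorithm 2 solves (1) to accuracy $\epsilon$.*

*Proof* We first check that the calls in line 4 have valid input. Lemma 4 gives $v\preceq e$, and $\Psi(b)\le7N$ at the start of each round. By monotonicity and the scalar inequality $\psi(t-1/\theta)\le3\psi(t)+1$,

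$$\Psi(b-v^2/\theta)\le\Psi(b-e/\theta)\le3\Psi(b)+N\le E.$$

Suppose that line 5 is reached. At line 3 we had $Q_vx=e-2v^2$, so at the end $Q_vx=e+b$. By (3) this element lies in $\Omega$. Hence $x\in L\cap\Omega$.

Now suppose that an $\epsilon$-feasible point $x^*$ exists, and put $y^*=x^*/(\theta\epsilon)$. As in (10), Lemma 4 gives $|x^*|_v^2\le\epsilon N$. Also

$$b-v^2/\theta+Q_vy^*=b+\tfrac1\theta Q_v(x^*/\epsilon-e)\succeq b.$$

By (7) and monotonicity, one round increases $\Psi(b)$ by at most

$$3\gamma|y^*|_v+\frac1{2\theta n}\le\frac N{4\theta}+\frac1{2\theta n}.$$

Thus $\Psi(b)\le5.5N+0.5N+1\le7N$ throughout, and the algorithm does not stop in line 4. ∎

## 5 Complexity Analysis

Algorithm 2 makes at most $K+2\theta=O(\theta)$ calls of the basic procedure, and $\theta=O(\log^2(n/\epsilon))$. Propositions 2 and 3, with the better choice of weights, give our first main result.

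**Theorem 1** *For every Euclidean Jordan algebra and $0<\epsilon\le\frac12$, Algorithm 2 solves (1) to accuracy $\epsilon$ with*

$$O\Big(\min\big\{(n/\epsilon)^{1/3},\,(r/\epsilon)^{1/2}\big\}\,\log^4(n/\epsilon)\Big)$$

*Jordan projections, which involve at most $\lceil\log_2(1/\epsilon)\rceil+1$ different rescalings. Its other work consists of polynomially many, in $n$ and $1/\epsilon$, arithmetic operations, evaluations of elementary functions and spectral decompositions.*

### 5.1 Lower Bounds

We now consider deterministic algorithms that access $L$ only through exact Jordan projections. They may choose a new $v$ for every query, and their other computations are free.

We construct $L$ while the algorithm runs, inside a fixed subspace $U\subseteq V$. We give $U$ coordinates, with dot product $x\cdot y$ and norm $|x|_2$, and $\perp$ refers to this dot product. The inner product of a query restricts to $U$ as $x\cdot Hy$ with $H$ positive definite, and we write $|x|_H^2=x\cdot Hx$. Projecting first onto $U$, we may assume that the queried point $y$ lies in $U$.

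A *state* consists of subspaces $L_0,M_0\subseteq U$ and vectors $X,Y\in U$ with

$$L_0\perp M_0,\qquad X\perp M_0,\qquad Y\perp L_0,\qquad X\cdot Y=1.$$

It commits us to $L_0\subseteq L\subseteq M_0^\perp$. If $y\in L_0+H^{-1}M_0$, then the component of $y$ in $L_0$ is the correct answer for every such $L$. The vector $X$ will be a solution that the algorithm has not found, and $Y$ will certify that $L_0$ contains no solution.

**Lemma 5** *For every state and query $(H,y)$ there is a subspace $C$ with $\dim C\le2\dim L_0+\dim M_0+5$ and the following property. Let $\xi,\eta\perp C$ be nonzero, with*

$$\xi\cdot\eta=\xi\cdot H\eta=0,\qquad |\xi|_H\,|\eta|_2^2\ge2|\eta|_H. \tag{11}$$

*Then one can add two vectors to $L_0$ and one to $M_0$ so that the new subspaces form a state with $X+\xi$ and $Y+\eta$, and $y\in L_0+H^{-1}M_0$.*

*Proof* Write $y=H^{-1}m+y'$ with $m\in M_0$ and $y'\perp M_0$. The vector $y''=y'-(y'\cdot Y)X$ is orthogonal to $M_0$ and $Y$. Put $L'=L_0+\mathbb Ry''$ and

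$$C=M_0+\mathbb RY+(L'+\mathbb RX)+H(L'+\mathbb RX).$$

Let $\tilde X\in X+L'$ satisfy $H\tilde X\perp L'$. Then $\tilde X\perp M_0$ and $\tilde X\cdot Y=1$.

By (11), the equation $c(1-c)=|\eta|_H^2/(|\xi|_H^2|\eta|_2^4)$ has a real root $c$. The vector $w=c\xi-\eta/|\eta|_2^2$ satisfies

$$w\perp C,\qquad \eta\cdot w=-1,\qquad \xi\cdot Hw=|w|_H^2.$$

With $t=|w|_H^2/|\tilde X|_H^2$, define

$$x=\tilde X+w,\qquad s=H(t\tilde X-w).$$

Then $x\perp M_0$ and $s\perp L'$, and

$$x\cdot s=(X+\xi)\cdot s=t|\tilde X|_H^2-|w|_H^2=0,\qquad (Y+\eta)\cdot x=1-1=0.$$

Also $X+\xi\perp M_0$, $Y+\eta\perp L'$ and $(X+\xi)\cdot(Y+\eta)=1$. So $L'+\mathbb Rx$ and $M_0+\mathbb Rs$ give a state. Finally, $y\in H^{-1}M_0+L'+\mathbb R\tilde X$ and $(1+t)\tilde X=x+H^{-1}s$. ∎

Condition (11) asks for long moves $\xi$ and $\eta$, while $X$ and $Y$ must remain positive. The next lemma provides such moves. It uses the following result of Cohen et al. [17, Lemma 1].

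*For every matrix $B$ with $d$ columns and every $\alpha>0$ there is a diagonal matrix $W$ with entries in $[0,1]$, at most $d/\alpha$ of them different from 1, such that the orthogonal projector onto the range of $WB$ has all diagonal entries at most $\alpha$.*

**Lemma 6** *Let $m\ge2$ and $m_0=m/(250\ln4m)$. Let $k,T$ be positive integers and let $\lambda\ge1$ satisfy $\lambda kT\le m_0$. In each of at most $T$ rounds, an opponent names a set $I\subseteq\{1,\dots,m\}$ with $|I|\ge m/3$ and a subspace of $\mathbb R^m$ of dimension at most $5T$. One can reply with vectors supported in $I$, orthogonal to that subspace and of Euclidean norm at least $\lambda\sqrt k/2$, so that all entries of the sum of the replies lie in $[-\frac12,\lambda+\frac12]$.*

*Proof* Put $\sigma=m_0/m$ and $\alpha=60T/m$, so that $\lambda\alpha\le60\sigma/k$. In a given round we work in $\mathbb R^I$, with unit vectors $\mathbf e_i$. Let the columns of $B$ be a basis of the restriction of the named subspace to $I$. Take $W$ as above, and let $P$ be the projector onto the range of $WB$. Then $|P_{ij}|\le\alpha$ for all $i,j$, and $W_{ii}\ne1$ for at most $m/12$ indices. If $W_{ii}=1$, then

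$$B^\top(\mathbf e_i-WP\mathbf e_i)=B^\top W(\mathbf e_i-P\mathbf e_i)=0.$$

The reply is a sum of $k$ terms, and each term uses an index that has never been used before. For the next term, let $F$ be the set of unused $i\in I$ with $W_{ii}=1$. Since $kT\le m/12$, we have $|F|\ge m/6$. Let $\pi$ be the uniform probability vector on $F$. The term is

$$\lambda\mathbf e_i-\lambda\pi+\chi^i,\qquad \chi^i=-\lambda WP(\mathbf e_i-\pi),$$

for an index $i\in F$ chosen below. It is orthogonal to the named subspace.

For a uniformly random $i\in F$, each entry $\chi^i_j$ has mean zero. Its absolute value is at most $2\lambda\alpha\le120\sigma/k$, and its variance is at most $\lambda^2P_{jj}/|F|\le6\lambda^2\alpha/m$. Let $\chi$ be the sum of the vectors $\chi^i$ chosen so far in all rounds, and put

$$\Phi=\sum_{j=1}^m\cosh(\beta\chi_j),\qquad \beta=\frac1{120\sigma}.$$

Since $\exp(u)\le1+u+u^2$ for $|u|\le1$, some $i$ multiplies $\Phi$ by at most $1+6\beta^2\lambda^2\alpha/m$. We choose that $i$. After at most $kT$ terms, $\Phi\le m\exp(360\beta^2\sigma^2)\le2m$. Therefore $|\chi_j|\le120\sigma\ln4m=0.48$.

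The vectors $\lambda\pi$ add up to at most $6\sigma<0.02$ in each entry, and each entry receives $\lambda\mathbf e_i$ at most once. This proves the claim about the sum. Finally, at each of its $k$ chosen indices, a single reply has an entry of at least $\lambda-126\sigma\ge\lambda/2$. ∎

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le\frac16$. Every deterministic algorithm that accesses $L$ only through Jordan projections and solves (1) to accuracy $\epsilon$ needs at least $T$ projections on some subspace containing an $\epsilon$-feasible point, where*

- *(a) $T=\lfloor c\min\{(n/\epsilon)^{1/3},\sqrt n\}/\log n\rfloor$ for $V=\mathbb R^n$, $n\ge2$;*
- *(b) $T=\lfloor c\min\{(n/\epsilon)^{1/3},n\}/\log n\rfloor$ for $V=(\mathbb S^2)^l$, $l\ge2$;*
- *(c) $T=\lfloor c\min\{\epsilon^{-1/2},n\}\rfloor$ for $V=\mathbb S^r$, $r\ge4$.*

*Proof* Assume $T\ge1$ and use the rank weights. Start with $L_0=M_0=\{0\}$ and answer up to $T$ queries by Lemma 5. Then $\dim C\le5T$ in every round. If the algorithm stops before its $T$th query with an output $\hat x\in U$, treat $\hat x$ as one more query, with $v=e$. We will choose the moves so that, at the end,

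- (i) a positive multiple of $X$ has all its eigenvalues in $[\epsilon,1]$;
- (ii) $Y\cdot x>0$ for every $x\in U\cap\Omega$.

This suffices. All answers are correct for $L=L_0+\mathbb RX$, which contains an $\epsilon$-feasible point by (i). An early output $\hat x\in L$ is its own projection, so it lies in $L_0$. Then $Y\cdot\hat x=0$, and $\hat x\notin\Omega$ by (ii).

*(a)* Take $U=V$, $m=n$, $X=\mathbf 1$ and $Y=\mathbf 1/m$. The matrix $H$ is diagonal. Split the indices into two disjoint sets $I_+,I_-$, each of size at least $m/3$, so that for some $\nu>0$ we have $H_{ii}\ge\nu$ on $I_+$ and $H_{ii}\le\nu$ on $I_-$. For $\xi$ supported in $I_+$ and $\eta$ supported in $I_-$, condition (11) follows from $|\xi|_2^2|\eta|_2^2\ge4$.

We run two copies of Lemma 6; for small $c$ we have $T\le m_0$. The move $\eta$ is $1/m$ times the reply with $k=1$ and $\lambda=m_0/T$. Thus

$$|\eta|_2\ge\frac{m_0}{2Tm}, \tag{12}$$

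and all entries of $Y$ stay positive. This gives (ii).

The move $\xi$ is the reply with $\lambda=\min\{1/(5\epsilon),m_0/T\}$ and $k=\lfloor m_0/(\lambda T)\rfloor$. Thus $|\xi|_2^2\ge\lambda m_0/(8T)$, and the entries of $X$ stay in $[\frac12,\lambda+\frac32]$. Since $2\lambda+3\le5\lambda\le1/\epsilon$, this gives (i).

The remaining requirement is $128\,T^3m^2\le\lambda m_0^3$. It holds for both possible values of $\lambda$ when $c$ is small.

*(b)* Put $m=l$ and $\delta=6\epsilon$. Let $U$ have coordinates $(t,z,u)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$, representing the blocks

$$\begin{pmatrix}t&\sqrt\delta\,z_i\\ \sqrt\delta\,z_i&\delta u_i\end{pmatrix},\qquad i=1,\dots,m.$$

Start with $X=(1,0,\mathbf 1)$ and $Y=(0,0,\mathbf 1/m)$. Given $v$, split the blocks into $I_+,I_-$ as before, according to the numbers $\mathrm{trace}(v_i^2)$. Let $\xi$ move only the coordinates $z_i$ with $i\in I_+$, and let $\eta$ move only the coordinates $u_i$ with $i\in I_-$. They lie in different blocks, so the orthogonality conditions in (11) hold.

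The square of the $i$th block of $\xi$ is $\delta\xi_i^2$ times the identity. The square of the $i$th block of $\eta$ is at most $\delta^2\eta_i^2$ times the identity. By Lemma 1,

$$|\xi|_H^2\ge\tfrac12\delta\nu|\xi|_2^2,\qquad |\eta|_H^2\le\delta^2\nu|\eta|_2^2. \tag{13}$$

Hence, whatever $v$ is, (11) follows from $|\xi|_2^2|\eta|_2^2\ge8\delta$.

Choose $\eta$ as in (a). Then (12) holds, and (ii) holds because points of $U\cap\Omega$ have $u>0$. Let $\xi$ be one third of the reply with $\lambda=1$ and $k=\lfloor m_0/T\rfloor$, so that $|\xi|_2^2\ge m_0/(72T)$. The requirement becomes $2304\,\delta T^3m^2\le m_0^3$, which holds for small $c$.

At the end $X=(1,z,\mathbf 1)$ with $|z_i|\le\frac12$. Each block has trace at most 2 and determinant at least $3\delta/4$. Its eigenvalues lie in $[3\delta/8,2]$, which gives (i).

*(c)* Put $k=\lfloor r/4\rfloor$ and $\delta=6\epsilon$. Let $U$ have coordinates $(t,Z,G)\in\mathbb R\times\mathbb R^{k\times k}\times\mathbb S^k$, with the Frobenius dot product. They represent the block diagonal matrix with the two blocks

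$$\begin{pmatrix}tI&\sqrt\delta\,Z\\ \sqrt\delta\,Z^\top&\delta(tI\pm G)\end{pmatrix}$$

and with $t$ in any remaining diagonal positions. Start with $X=Y=(1,0,0)$.

Given $v$, let $W$ be the sum of the two $k\times k$ diagonal blocks of $v^2$ in the positions of $tI\pm G$. Let $\nu$ be a median eigenvalue of $W$. Let $\Pi_+$ and $\Pi_-$ be its spectral projectors for the eigenvalues at least $\nu$ and at most $\nu$, each of rank at least $k/2$. We take

$$\xi=(0,Z',0)\ \text{ with } Z'=Z'\Pi_+,\qquad \eta=(0,0,G')\ \text{ with } G'=\Pi_-G'\Pi_-.$$

Lemma 1 again gives (13). These two spaces of moves have dimensions at least $k^2/2$ and $k^2/8$. For small $c$ we have $5T+1\le k^2/8$.

Choose any such $\eta\perp C$ with $|\eta|_2^2=1/(kT)$. Each $\eta$ is orthogonal to the current $Y$. So the $G$-part of $Y$ has Frobenius norm at most $k^{-1/2}$, and hence nuclear norm at most 1. Points of $U\cap\Omega$ satisfy $t>\|G\|_{\rm op}$, so (ii) holds.

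The moves $\xi$ orthogonal to $C$ and to $H\eta$ form a space of dimension at least $k^2/4$. We choose $\xi$ on its sphere $|\xi|_2^2=8\delta kT$, so that (11) holds. Let $\mathcal N$ be a $\frac14$-net of the unit sphere of $\mathbb R^k$ with at most $9^k$ points. Then $\|Z\|_{\rm op}\le2\max_{p,q\in\mathcal N}p^\top Zq$ [19, Chapter 4]. For the $Z$-part of $X$ put

$$\Phi=\sum_{p,q\in\mathcal N}\exp(\beta\,p^\top Zq),\qquad\beta=40k.$$

A uniform point $\xi$ on a sphere of radius $a$ in dimension $d$ satisfies $\mathbb E\exp(\xi\cdot w)\le\exp(a^2|w|_2^2/(2d))$. So some choice of $\xi$ multiplies $\Phi$ by at most $\exp(16\beta^2\delta T/k)$. With these choices,

$$\max_{p,q\in\mathcal N}p^\top Zq\le\frac{\ln81}{40}+640\,\delta T^2\le\frac14$$

for small $c$. Thus $\|Z\|_{\rm op}\le\frac12$. The singular value decomposition of $Z$ reduces (i) to the $2\times2$ computation in (b). ∎

### 5.2 Comparisons with Earlier Methods

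On the orthant, Jordan projections include all diagonally rescaled projections. For $n^{-1/2}\ll\epsilon\ll1$, the count in Theorem 1 is smaller than both the interior-point count $\tilde O(\sqrt n)$ and the count $\tilde O(n^{1/3}\epsilon^{-2/3})$ of [11, 13]. These are the best earlier bounds that we know. Theorem 2(a) shows that no deterministic method in this model improves on it by more than logarithmic factors. The algorithm also applies to general $\ell_\infty$ regression.

**Corollary 1** *Let $B\in\mathbb R^{m\times d}$ have full column rank, let $0<\epsilon\le1$, and suppose that $\min_y\|By-b\|_\infty\le1$. A vector $y$ with $\|By-b\|_\infty<1+\epsilon$ can be found with $\tilde O((m/\epsilon)^{1/3})$ linear solves in $O(\log(2/\epsilon))$ matrices $B^\top\Sigma B$, with $\Sigma$ positive diagonal. The further work is polynomial in $m$ and $1/\epsilon$.*

*Proof* Let $L\subset\mathbb R^{2m}$ consist of the pairs $(1+\epsilon)t\mathbf 1\pm(By-tb)$. It contains a point with entries in $[\epsilon,3]$. Any positive point of $L$ has $t>0$ and yields the solution $y/t$. After elimination of $t$, a Jordan projection takes two solves with a matrix $B^\top\Sigma B$. Apply Theorem 1 with accuracy $\epsilon/3$. ∎

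This improves the number of solves and of distinct matrices in [10, 11]. Those methods do less work between solves, and we do not claim a better total running time.

When the blocks are noncommutative, Theorem 2 separates the two kinds of rescaling. On $(\mathbb S^2)^l$ and on $\mathbb S^r$ with $\epsilon=n^{-2}$, rescaling by automorphisms needs $\tilde O(\sqrt r)$ projections [8]. Deterministic rescaling by Jordan multiplication needs at least a constant times $n/\log n$. That is nearly the $n$ projections that determine $L$ completely.

The proofs use only Lemma 1 and the block structure of $(\cdot,\cdot)_v$. Both theorems therefore also hold for the inner product $\langle v^2,y\circ y'\rangle$. Its Gram matrix for a basis $B_1,B_2,\dots$ of $L$ has a zero wherever $B_i\circ B_j=0$. Rescaling by automorphisms generally destroys this sparsity.

## 6 Conclusion

Jordan multiplication cannot replace an automorphism as a transformation of problem (1), but it can supply the inner product for the projections. Used in this way, $O(\log(1/\epsilon))$ rescalings and $\tilde O((n/\epsilon)^{1/3})$ projections suffice on every symmetric cone. For deterministic algorithms this count is optimal up to logarithmic factors on orthants and on products of $2\times2$ blocks, in the ranges of $\epsilon$ stated above.

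Three questions remain open. For a single large semidefinite block, our bounds leave a gap when $\epsilon\gg n^{-2}$. The lower bounds do not cover randomized algorithms. Finally, we do not know whether the projection count of Theorem 1 can be reached on general symmetric cones with only polylogarithmically many spectral decompositions per projection.
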